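# Reduction functions of natural exponential families and the zeros of the Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction function of a natural exponential family is an unbiased estimator of its variance based on one observation. Chen (2015) constructed such functions for certain infinitely divisible families and asked which families have one. We answer this for every discrete family, every family having both atoms and a density, and every family with square-integrable densities. When the support has no gaps, a reduction function exists if and only if the Laplace transform has no simple complex zero. More generally, in any dimension, a polynomial in the moments is estimable from one observation if and only if its product with the Laplace transform has no pole. Gaps add one explicit condition. Square integrability is sharp: the criterion fails for a positive density that lies in $L^p$ for every $p<2$. As an application, we show that the simple zeros determine the minimax rate for estimating the average variance of heterogeneous observations.

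*Keywords*: Natural exponential family, reduction function, unbiased estimation, zeros of the Laplace transform.

*MSC 2020 subject classifications*: Primary 62E10, 62F10; Secondary 44A10, 62C20.

## 1 Introduction

Two independent observations always provide an unbiased estimator of their common variance. With one observation the answer depends on the model: it is positive for the Poisson family and negative for the Bernoulli family. The question matters when each entry of a data set has its own parameter, so that there are no replicates.

Consider a natural exponential family (NEF) with basis $\beta$, Laplace transform $L$ and parameter space $\Theta$. Chen (2015) calls $\varphi$ a *reduction function* (RF) if

$$\int \varphi(x)e^{\theta x}\beta(dx)=L''(\theta)-\frac{L'(\theta)^2}{L(\theta)},\qquad\theta\in\Theta. \tag{1}$$

He showed that an infinitely divisible (i.d.) NEF has an RF under an absolute continuity condition, and treated the quadratic, cubic and power variance functions. He left the general solvability of (1) open.

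We show that, under mild conditions, the only obstruction is a simple zero of $L$ in the strip $\Theta+i\mathbb R$. This is a special case of Theorem 1, which decides the estimability of every polynomial in the moments of a NEF on $\mathbb R^d$. The theorem also gives minimal sample sizes. Without a model, the $j$th cumulant needs $j$ observations (Halmos, 1946). Within a one-parameter NEF satisfying our conditions, $n$ observations suffice exactly when all zeros of $L$ have multiplicity at least $j/n$.

Theorem 2 shows that our integrability assumption is sharp. Theorem 3 measures the statistical cost of a simple zero. We do not treat bases with a singular continuous part.

Unbiased estimation by transform inversion goes back to Washio, Morimoto and Ikeda (1956) and Tate (1959); Bhagwat and Marchand (2025) give recent constructions for continuous NEFs. The difficulty in (1) is to know that the inverse transform exists. Simple zeros are an obvious obstruction. For families on the nonnegative integers, the converse follows from the power series criterion of Patil (1963). In general, however, $L$ may have infinitely many zeros and no useful lower bound on vertical lines.

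We overcome this with a division estimate that needs no lower bound. Its idea comes from Nevanlinna's lemma on the logarithmic derivative. For bases with atoms we add Wiener's localization method. Lemmas of Wiener type were used for a related purpose, with zero-free characteristic functions, by Lindner, Pan and Sato (2018) and Berger (2019).

## 2 Preliminaries on NEFs

Let $\beta$ be a positive Radon measure on $\mathbb R^d$ that is not carried by a hyperplane. Put $L(z)=\int e^{z\cdot x}\beta(dx)$. We assume that the interior $\Theta$ of $\{\theta\in\mathbb R^d:L(\theta)<\infty\}$ is nonempty. Then $L$ is holomorphic on the tube $\mathcal T=\Theta+i\mathbb R^d$, and "zero of $L$" always means a zero in $\mathcal T$. The NEF consists of the laws

$$F_\theta(dx)=e^{\theta\cdot x}\beta(dx)/L(\theta),\qquad \theta\in\Theta.$$

We write $\kappa=\log L$. For $d=1$ the mean is $\mu=\kappa'$ and the variance is $V=\kappa''$.

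A *moment polynomial* is a function $g=Q\big((\partial^\gamma L/L)_\gamma\big)$, where $Q$ is a real polynomial in finitely many variables indexed by nonzero multi-indices $\gamma$. Equivalently, $g$ is a polynomial in the cumulants. The class is unchanged when $\beta$ is translated.

We call $g$ *estimable from $n$ observations* if some statistic of an independent sample of size $n$ is integrable with mean $g(\theta)$ for every $\theta\in\Theta$. The sample sum is sufficient, so this is the same as estimability from one observation of the NEF with basis $\beta^{*n}$ and Laplace transform $L^n$.

We call $\beta$ *tame* if one of the following holds.

* **(T1)** $\beta$ has at least one atom and no singular continuous part.
* **(T2)** $\beta$ has a density $f$, and for some $x_0$ the function $|x-x_0|e^{\theta\cdot x}f(x)$ lies in $L^2$ for all $\theta\in\Theta$.

Thus all discrete bases are tame, and so are all families with square-integrable densities. The factor $|x-x_0|$ also admits one singularity of gamma type.

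Let $S$ be the closed convex hull of the support of $\beta$. We say that $\beta$ has *no gaps* in two cases. In the *lattice case*, $\beta$ is equivalent to counting measure on $S\cap\mathbb Z^d$. In the *continuous case*, $\beta$ is equivalent to Lebesgue measure on $S$ plus at most one atom. We write $\lambda$ for counting or Lebesgue measure accordingly.

The letters $c,C$ denote positive constants that may change from line to line.

## 3 Existence of reduction functions

**Theorem 1.** *Let $\beta$ be tame and let $g$ be a moment polynomial. The following are equivalent.*

*(a) The function $gL$ extends holomorphically to $\mathcal T$.*

*(b) On $\Theta$, the function $gL$ is the absolutely convergent Laplace transform of a signed measure $\alpha$.*

*When they hold, $\alpha$ is carried by $S$. The function $g$ is estimable from one observation if and only if (a) holds and $\alpha\ll\beta$, and the estimator is then $d\alpha/d\beta$.*

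*If $\beta$ has no gaps, then $\alpha\ll\beta$ is automatic, so $g$ is estimable from one observation if and only if (a) holds.*

### 3.1 A division estimate

For a holomorphic function $F\not\equiv0$, write $Q[F]=F\cdot Q\big((\partial^\gamma F/F)_\gamma\big)$, so that $Q[L]=gL$.

**Lemma 1.** *Let $B\subset\mathbb C^d$ be a ball with centre $z$ and radius $\delta$. If $F$ and $Q[F]$ are holomorphic on $B$, then*

$$|Q[F](z)|\le C\sup_B|F|,\qquad |Q[F](z)-Q(0)F(z)|\le C\sup_B|\nabla F|, \tag{2}$$

*where $C$ depends only on $Q$, $d$ and $\delta$.*

*Proof.* We start in one variable. Let $\Delta$ be the closed unit disc. Let $u\not\equiv0$ be holomorphic with $|u|\le1$ on $|\zeta|<14$. We claim that, for $j\ge1$ and $\varepsilon>0$,

$$\int_\Delta\Big(|u|^\varepsilon\,|u^{(j)}/u|\Big)^{1/j}\le C(j,\varepsilon), \tag{3}$$

where the integral is with respect to area.

We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α). It states that if $|u|<e^M|u(\zeta_0)|$ on $|\zeta-\zeta_0|\le R$, with $M>1$, then

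$$\Big|\frac{u'}{u}(\zeta)-\sum_l\frac1{\zeta-\zeta_l}\Big|\le \frac{CM}{R}\qquad\text{for }|\zeta-\zeta_0|\le R/4.$$

Here $C$ is absolute and the $\zeta_l$ are the zeros in $|\zeta-\zeta_0|\le R/2$.

Choose $\zeta_0\in\Delta$ with $|u(\zeta_0)|=\max_\Delta|u|=e^{-T}$, and take $R=12$ and $M=T+2$. By Jensen's formula there are at most $T/\log2$ zeros $\zeta_l$. Put

$$W(\zeta)=1+T+\sum_l|\zeta-\zeta_l|^{-1},$$

so that $\int_\Delta W\le C(1+T)$. Cauchy's estimates for the remainder in Landau's lemma give $|(u'/u)^{(m)}|\le C_mW^{m+1}$ on $\Delta$. Hence $|u^{(j)}/u|\le C_jW^j$ there. The integral in (3) is therefore at most $Ce^{-\varepsilon T/j}(1+T)$, which is bounded for $T\ge0$. This proves (3).

Now consider (2). After a translation, a dilation and subtraction of $Q(0)F$, we may assume that $z=0$, $\delta=15$ and $Q(0)=0$, with $Q\ne0$. The map $F\mapsto Q[F]$ is homogeneous of degree one, so for the first inequality we may assume $|F|\le1$.

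Let $r=\deg Q$, and let $J$ be the largest order of a derivative in $Q$. Each $\partial^\gamma$ is a linear combination of finitely many directional derivatives $\partial_v^j$, with $j=|\gamma|$ and $v$ a real unit vector. Hence

$$|Q[F]|^{1/(rJ)}\le C+C\sum_{v,j}\Big(|F|^{1/r}\,|\partial_v^jF/F|\Big)^{1/j}.$$

Apply (3) to $u(\zeta)=F(y+\zeta v)$, where $y\perp v$ and $|y|<1$. For almost every $y$ this function is not identically zero. By Fubini's theorem, the right side above has a bounded integral over the unit ball. The left side is subharmonic, because $Q[F]$ is holomorphic. Thus $|Q[F](0)|\le C$.

For the second inequality, constant $F$ is trivial, so normalize $\sup_B|\nabla F|=1$. If $|F(0)|\le1$, then $|F|\le16$ on $B$ and the first inequality applies. If $|F(0)|>1$, Cauchy's estimates bound each $\partial^\gamma F(0)$ with $\gamma\neq0$. Since $Q$ has no constant term, every monomial of $Q[F](0)$ is then bounded. ∎

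### 3.2 Proof of Theorem 1

An absolutely convergent Laplace transform is holomorphic on $\mathcal T$, so (b) implies (a). By uniqueness of Laplace transforms, $\varphi$ is unbiased for $g$ exactly when (b) holds with $\alpha=\varphi\beta$. It remains to assume (a) and construct $\alpha$. Write $G=gL$.

**Step 1: $\alpha$ exists as a distribution supported in $S$.** By Lemma 1, $G$ is bounded on the tube over any compact subset of $\Theta$. For $\psi\in C_c^\infty(\mathbb R^d)$ put $\Psi(z)=\int\psi(x)e^{-z\cdot x}dx$ and

$$\langle\alpha,\psi\rangle=(2\pi)^{-d}\int G(\theta+it)\Psi(\theta+it)\,dt.$$

By Cauchy's theorem this does not depend on $\theta\in\Theta$. It defines a distribution $\alpha$ such that $e^{\theta\cdot x}\alpha$ has Fourier transform $t\mapsto G(\theta+it)$.

Suppose that $S\subset\{v\cdot x\le b\}$. Then $\Theta+sv\subset\Theta$ for $s\ge0$. Lemma 1, with a fixed radius, gives $|G(\theta+sv+it)|\le Ce^{sb}$. If $\psi$ is supported in $\{v\cdot x\ge b+\varepsilon\}$, integration by parts gives

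$$\int|\Psi(\theta+sv+it)|\,dt\le C(1+s)^{d+1}e^{-s(b+\varepsilon)}.$$

Letting $s\to\infty$ shows that $\langle\alpha,\psi\rangle=0$. So $\alpha$ is supported in $S$.

**Step 2: under (T2), $\alpha$ has a density.** Translate so that $x_0=0$. For small $\delta$, the second inequality in (2) and the mean value inequality give

$$|G(z)-Q(0)L(z)|^2\le C\int_{|z'-z|<2\delta}|\nabla L(z')|^2.$$

By Plancherel's theorem,

$$\int|(G-Q(0)L)(\theta+it)|^2dt\le C\int_{|y|<2\delta}\int|x|^2f(x)^2e^{2(\theta+y)\cdot x}dx\,dy.$$

The inner integral is a finite convex function of $\theta+y\in\Theta$, so the right side is finite. Thus $\alpha=Q(0)\beta+a(x)dx$, with $e^{\theta\cdot x}a\in L^2$ for every $\theta\in\Theta$. Since $\Theta$ is open, the Cauchy–Schwarz inequality gives $e^{\theta\cdot x}a\in L^1$ for every $\theta\in\Theta$.

**Step 3: under (T1), $\alpha$ is a measure.** Translate so that $0$ is an atom, and let $\mathbb G$ be the countable group generated by the atoms. Consider the convolution algebra $\mathcal A=\ell^1(\mathbb G)$ if $\beta$ is discrete, and $\mathcal A=\ell^1(\mathbb G)\oplus L^1(\mathbb R^d)$ otherwise.

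Group algebras are regular, and a commutative Banach algebra generated by regular subalgebras is regular. So $\mathcal A$ is regular. This has two consequences (see Kaniuth, 2009, Chapter 4, for all these facts):

* Every open cover of the compact character space has a subordinate partition of unity in $\mathcal A$.
* If $I(U)$ is the ideal of elements vanishing on a closed set $U$ of characters, then $\mathcal A/I(U)$ has character space $U$.

Every character $\chi$ of $\mathcal A$ is integration against a function $\psi_\chi$. This function is either $e^{it\cdot x}$, or a character of $\mathbb G$ extended by zero. In both cases $\psi_\chi\beta\ne0$, because $\beta$ has an atom. Put $\beta_z=e^{z\cdot x}\beta\in\mathcal A$. Then $z\mapsto\chi(\beta_z)$ is the Laplace transform of a nonzero measure, so it is holomorphic and not identically zero.

Fix $\theta\in\Theta$ and a character $\chi_0$. We can choose a small $v\in\mathbb C^d$ such that $\chi_0(\beta_{\theta+\zeta v})\ne0$ for all $|\zeta|=1$. The same then holds for all characters in a closed neighbourhood $U$ of $\chi_0$. So $\beta_{\theta+\zeta v}$ is invertible in $\mathcal A/I(U)$, continuously in $\zeta$.

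With $r=\deg Q$, the function $GL^r$ is a polynomial in $L$ and its derivatives. The same convolution polynomial in the measures $x^\gamma\beta_z$ defines an element $\sigma_z\in\mathcal A$. Let $\alpha_U\in\mathcal A$ represent the element

$$\frac1{2\pi i}\oint_{|\zeta|=1}\sigma_{\theta+\zeta v}*(\beta_{\theta+\zeta v})^{*(-r)}\,\frac{d\zeta}{\zeta}\ \in\ \mathcal A/I(U).$$

If the character $e^{it\cdot x}$ belongs to $U$, the Fourier transform of $\alpha_U$ at $t$ is the average of $G(\theta+it+\zeta v)$ over $|\zeta|=1$. By (a), this average is $G(\theta+it)$.

Cover the character space by the interiors of finitely many such sets $U_j$, and take a subordinate partition of unity $e_j\in\mathcal A$. Then $\sum_je_j*\alpha_{U_j}$ has Fourier transform $G(\theta+it)$ for every $t$. Therefore $e^{\theta\cdot x}\alpha\in\mathcal A$.

**Step 4: conclusion.** Steps 2 and 3 prove (b); the measure $\alpha$ is real because $G$ is real on $\Theta$. Suppose that $\beta$ has no gaps. In the lattice case, $\alpha$ is carried by $S\cap\mathbb Z^d$. In the continuous case, $\alpha$ is carried by $S$ and has a density, apart from a possible atom at the atom of $\beta$. In both cases $\alpha\ll\beta$. ∎

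### 3.3 RFs and minimal sample sizes

**Corollary 1.** *Let $\beta$ be tame with no gaps. For $d=1$, an RF exists if and only if $L$ has no simple zero. For general $d$, the covariance matrix is estimable from one observation if and only if $\nabla L$ vanishes at every zero of $L$.*

*Proof.* We have $L\,\partial_j\partial_l\kappa=\partial_j\partial_lL-\partial_jL\,\partial_lL/L$. If $\partial_jL\ne0$ at a zero, then $(\partial_jL)^2/L$ is unbounded near it.

Conversely, suppose that $\nabla L$ vanishes on the zero set. Near a regular point of that set, $L$ is a nonvanishing function times $w^\nu$, where $w$ is a local coordinate and $\nu\ge2$. The quotients are holomorphic there. The remaining zeros form an analytic set of codimension at least two, which is removable. Now apply Theorem 1. ∎

**Corollary 2.** *Let $d=1$ and let $\beta$ be tame with no gaps. A moment polynomial $g$ is estimable from $n$ observations if and only if $gL^n$ has no pole in $\mathcal T$.*

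*Let $\nu$ be the least multiplicity of a zero of $L$, with $\nu=\infty$ if there is none. Then each of $\mu^j$ and $\kappa^{(j)}$ is estimable from $n$ observations if and only if $n\nu\ge j$. In particular, all moment polynomials are estimable from one observation if and only if $L$ has no zero.*

*Proof.* The measure $\beta^{*n}$ is tame and has no gaps. Under (T2), tameness follows from Young's inequality and the identity $(x-nx_0)f^{*n}=n\,((x-x_0)f)*f^{*(n-1)}$. Apply Theorem 1 to $\beta^{*n}$. Both $\mu^j$ and $\kappa^{(j)}$ have a pole of order exactly $j$ at each zero of $L$. ∎

For an i.d. family, estimability has an elementary explanation. Write the observation as a sum of $N$ independent and identically distributed parts, with $N$ large. Estimate $g$ without bias by a polynomial in the parts, and condition on their sum. So the absolute continuity condition of Chen (2015) always holds. The first example goes beyond this argument.

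**Example 1.** *Monotone densities.* Let $\beta$ have a positive nonincreasing density $f$ on $(0,\infty)$, with $\Theta=(-\infty,0)$. Then (T2) holds, since $xf(x)\le\int_0^xf\le C(1+x)$. Also

$$\Im L(\theta+it)=\int_0^\infty f(x)e^{\theta x}\sin(tx)\,dx>0\qquad(t>0),$$

because $f(x)e^{\theta x}$ is strictly decreasing. So $L$ has no zero, and every moment polynomial is estimable from one observation. These families need not be i.d. For $f=1_{(0,1)}+\varepsilon$, the law $F_{-1}$ converges as $\varepsilon\to0$ to a nondegenerate law with bounded support, so it is not i.d. for small $\varepsilon$.

**Example 2.** *Families with no RF.* The zero-truncated and zero-inflated Poisson NEFs have $L(z)=\exp(e^z)+b$ with $b\ne0$. The truncated exponential family has $L(z)=(e^z-1)/z$. These functions have simple zeros. The half-normal basis satisfies $L'=1+zL$, so its zeros are simple. It has zeros by Hadamard's factorization theorem, since it is not normal. None of these families has an RF.

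**Example 3.** *Gaps matter.* Let $L=3+(1-w)^{-1}-w^2$ with $w=e^z$, so that the masses of $\beta$ are $4,1,0,1,1,\dots$. Then $\Re L>0$ for $|w|<1$, so $L$ has no zero. For $g=V$, however, $\alpha(\{2\})=-1/4$ while $\beta(\{2\})=0$. There is no RF.

### 3.4 RFs with finite variance

**Proposition 1.** *Let $d=1$ and $\beta=f\lambda$, where $f$ lies between two positive multiples of a log-concave density, or of a log-concave sequence without gaps. If $gL$ has no pole, the estimator in Theorem 1 has finite variance under every $F_\theta$.*

*Proof.* The basis is tame with no gaps, so $\alpha=a\lambda$ for some $a$. After tilting, it suffices to assume $0\in\Theta$ and prove that $\int_Sa^2/f\,d\lambda<\infty$. We have $f\asymp e^{-W}$, where $W$ is convex on $S$ and $W(x)\ge c_0|x|-C$ with $c_0>0$. In the lattice case we interpolate $W$ linearly.

Put $\delta=c_0/16$. The first inequality in (2) and Plancherel's theorem give, as in Step 2,

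$$\int a^2e^{2\theta x}d\lambda\le C\int f^2e^{2\theta x+4\delta|x|}d\lambda \tag{4}$$

whenever $[\theta-2\delta,\theta+2\delta]\subset\Theta$. The constant does not depend on $\theta$. In particular $a\in L^2(\lambda)$.

Let $s$ be a subgradient of $W$ at an interior point $y$ of $S$. Then

$$f(x)e^{3s(x-y)/4}\le Ce^{-3W(y)/4}e^{-W(x)/4}.$$

So (4) applies with $\theta=3s/4$ and yields

$$\int_{s(x-y)\ge0}a^2\,d\lambda\le Ce^{-3W(y)/2}.$$

For large $j$, the set $\{x\in S:W(x)>j\}$ is covered, up to a $\lambda$-null set, by at most two such half-lines with $W(y)=j$. Hence the integral of $a^2/f$ over $\{j<W\le j+1\}$ is at most $Ce^{-j/2}$. Summing over $j$ finishes the proof. ∎

## 4 Sharpness of the integrability condition

**Theorem 2.** *There is a density $f>0$ on $(0,\infty)$ with $\Theta=(-\infty,1)$ such that $e^{\theta x}f\in L^p$ for all $\theta\in\Theta$ and $1\le p<2$, the Laplace transform has no zero, and the NEF has no RF.*

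*Proof.* We perturb a gamma density of shape $1/2$ by functions built from difference sets.

**Construction.** Let $q$ be a prime and $\Lambda=\Lambda_q=q^2+q+1$. By Singer (1938), there is a set $D\subset\mathbb Z/\Lambda\mathbb Z$ of size $q+1$ such that each nonzero residue is a difference of two elements of $D$ in exactly one way. Consequently each residue has at most two ordered representations as a sum of two elements of $D$. Moreover,

$$c_{q,j}=\frac1{q+1}\sum_{m\in D}e^{2\pi ijm/\Lambda}\quad\text{satisfies}\quad|c_{q,j}|=\frac{\sqrt q}{q+1}\quad\text{for }0<|j|<\Lambda.$$

Define

$$P_q(x)=\sum_{|j|<\Lambda}(1-|j|/\Lambda)\,c_{q,j}\,e^{-2\pi ijx}.$$

This is the average of the translates of the Fejér kernel by $m/\Lambda$, $m\in D$. The sum of all $\Lambda$ such translates is the constant $\Lambda$. Thus $0\le P_q\le q+1$ and $\int_0^1P_q=1$, so $\|P_q\|_{L^p(0,1)}\le(q+1)^{1-1/p}$.

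From now on $q$ runs through a sequence of primes, each at least the square of the preceding one. Choose a smooth $w\ge0$, supported in $[1,3]$, with $\sum_{n\in\mathbb Z}(x+n)w(x+n)=1$. Put

$$h=w\sum_qq^{-1/2}P_q,\qquad f(x)=(\pi x)^{-1/2}e^{-x}+\varepsilon h(x).$$

The series converges in $L^p$ for every $1\le p<2$, so $f$ has the stated integrability. If $H$ is the Laplace transform of $h$, then $L(z)=(1-z)^{-1/2}+\varepsilon H(z)$.

**$L$ has no zero.** For $\Re z\le1$, the Laplace transform of $w$ is $O((1+|z|)^{-2})$. The terms with $j=0$ therefore contribute $O((1+|z|)^{-2})$ to $H$. For each $q$, the other terms contribute at most

$$\frac Cq\sum_{|j|<\Lambda}(1+|z-2\pi ij|)^{-2}.$$

This is always $O(1/q)$, and it is $O(q/|z|^2)$ when $|z|\ge4\pi\Lambda$. Summing over the lacunary sequence gives $|H(z)|\le C(1+|z|)^{-1/2}$. We can thus fix $\varepsilon>0$ so that

$$L(z)=(1-z)^{-1/2}(1+u(z)),\qquad|u(z)|\le1/2\quad\text{for }\Re z<1. \tag{5}$$

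**There is no RF.** Suppose that $\varphi$ is an RF. By (1), the function $a=(x^2-\varphi)f$ is integrable and

$$\int a(x)e^{2\pi ijx}dx=\frac{L'(2\pi ij)^2}{L(2\pi ij)},\qquad j\in\mathbb Z. \tag{6}$$

Take a nonzero smooth $\eta\ge0$ supported in $[1/4,3/4]$, and set

$$\psi_q(x)=\sum_j\eta(j/\Lambda)\,\overline{c_{q,j}}^{\,2}\,e^{2\pi ijx}.$$

Let $\check\eta(y)=\int\eta(s)e^{2\pi isy}ds$. Poisson summation and the bound on representations as sums give

$$|\psi_q(x)|\le\frac{2\Lambda}{(q+1)^2}\sum_{m\in\mathbb Z}|\check\eta(\Lambda x-m)|\le C.$$

So the $\psi_q$ are uniformly bounded, and their frequencies tend to infinity. Functions with compactly supported Fourier transform are dense in $L^1$. Hence $\int a\psi_q\to0$.

On the other hand, the choice of $w$ gives

$$H'(2\pi ij)=\sum_{q'}q'^{-1/2}(1-|j|/\Lambda_{q'})_+\,c_{q',j}.$$

Let $q$ be large and $\Lambda/4\le j\le3\Lambda/4$. The terms with $q'<q$ vanish, and those with $q'>q$ add up to $O(q^{-2})$. The derivative of $(1-z)^{-1/2}$ at $2\pi ij$ is $O(q^{-3})$. Therefore, uniformly in these $j$,

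$$L'(2\pi ij)=\varepsilon q^{-1/2}(1-j/\Lambda)\,c_{q,j}\,(1+o(1)).$$

By (5) and (6),

$$\int a\psi_q=\frac{\varepsilon^2}{q}\sum_j\eta(j/\Lambda)(1-j/\Lambda)^2|c_{q,j}|^4\,\frac{(1-2\pi ij)^{1/2}}{1+u(2\pi ij)}\,(1+o(1)).$$

Every nonzero term has argument at most $\pi/4+\pi/6+o(1)$ in absolute value. Its modulus, including the prefactor, is at least $c\,\eta(j/\Lambda)/\Lambda$. So $\Re\int a\psi_q\ge c>0$ for large $q$, which is a contradiction. ∎

## 5 An application to estimating average variances

The application in Chen (2015), recovery of a latent linear space, requires estimates of the average variance in each column of a data matrix. We now determine how well such an average can be estimated from one column, whether or not an RF exists.

Let $d=1$, and exclude the normal family, for which $V$ is constant. Write $\Theta=(\theta_-,\theta_+)$, and fix $K=[b_-,b_+]\subset\Theta$ with $b_-<b_+$. For independent $Y_j\sim F_{\theta_j}$, the minimax risk is

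$$R_k=\inf_{\hat\sigma}\ \sup_{\theta_1,\dots,\theta_k\in K}\ \mathbb E\,\Big|\hat\sigma(Y_1,\dots,Y_k)-\frac1k\sum_{j=1}^kV(\theta_j)\Big|.$$

Let $Z$ be the set of simple zeros of $L$ in

$$\Omega=\{z:\ b_-+\theta_-<2\Re z<b_++\theta_+\}.$$

Two functions measure how close a zero is to $K$.

* The harmonic measure $\omega(z)$ is the probability that planar Brownian motion from $z$ hits $K$ before leaving $\Omega$. In the lattice case, $K$ is replaced here by $K+2\pi i\mathbb Z$.
* The Green function is $\Gamma(z)=\log|y+\sqrt{y^2-1}|\ge0$, where $y=(2z-b_+-b_-)/(b_+-b_-)$.

**Theorem 3.** *(a) For every basis $\beta$, we have $R_k=O(k^{-1/2})$ for all $K$ if and only if there is an RF with finite variance under every $F_\theta$.*

*For (b) and (c), suppose that $\beta$ has no gaps. Let $f$ be the density of its absolutely continuous part with respect to $\lambda$, and suppose that $f$ is locally bounded away from zero in the interior of $S$.*

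*(b) Let $S$ be $[0,\infty)$ or $\mathbb R$, and let $x^{-1}\log f(x)$ have a finite limit at each infinite end of $S$. Put $\omega_*=\sup_Z\omega$, with $\omega_*=0$ if $Z$ is empty. Then*

$$R_k=k^{-(1-\omega_*)/2+o(1)}.$$

*(c) Let $\beta=f\,dx$, and suppose that $L$ has a simple zero. Suppose either that $S$ is bounded, in which case put $\rho=1$, or that $\log(1/f(x))=|x|^{\tau+o(1)}$ at each infinite end of $S$ with the same $\tau>1$, in which case put $\rho=\tau/(\tau-1)$. Then, with $\Gamma_*=\min_Z\Gamma$,*

$$R_k=\exp\Big(-\Big(\frac{\rho\,\Gamma_*}{2}+o(1)\Big)\frac{\log k}{\log\log k}\Big).$$

By (a), Corollary 1 and Proposition 1, a log-concave family has rate $k^{-1/2}$ on every $K$ exactly when $L$ has no simple zero. For the truncated exponential family on $[0,1]$ with $K=[-b,b]$, part (c) applies with $\rho=1$ and $\Gamma_*=\operatorname{arsinh}(2\pi/b)$. No estimator then attains any power of $k$.

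We first reduce the problem to approximation. The reduction is a case of the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter authors also combined it with complex analysis in other problems. We include a proof for completeness.

Let $P_0=(F_{b_-}+F_{b_+})/2$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. Convexity of the exponential gives $F_\theta\le CP_0$ for $\theta\in K$. Put

$$e_k=\inf_\varphi\Big\{\sup_{\theta\in K}|V(\theta)-\mathbb E_\theta\varphi|+k^{-1/2}\|\varphi\|\Big\}.$$

**Lemma 2.** *We have $R_k\asymp e_k$ and $R_k\ge ck^{-1/2}$.*

*Proof.* The estimators $k^{-1}\sum_j\varphi(Y_j)$ give $R_k\le Ce_k$. Comparing two common parameter values at distance $ck^{-1/2}$, near a point where $V'\ne0$, gives $R_k\ge ck^{-1/2}$.

The infimum defining $e_k$ is a seminorm on $C(K)$, evaluated at $V$. By the Hahn–Banach theorem, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $K$, of total variation at most one, with

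$$\int V\,d\sigma=e_k,\qquad\Big|\int\mathbb E_\theta\varphi\,\sigma(d\theta)\Big|\le k^{-1/2}\|\varphi\|\quad\text{for all }\varphi.$$

Let $\pi_0$ be uniform on $\{b_-,b_+\}$, and take the priors $\pi_\pm=\sigma_\pm/2+(1-\sigma_\pm(K)/2)\pi_0$. Their means of $V$ differ by $e_k/2+O(k^{-1/2})$.

The mixtures $P_\pm=\int F_\theta\,\pi_\pm(d\theta)$ satisfy $P_\pm\ge P_0/2$ and $\|d(P_+-P_-)/dP_0\|\le k^{-1/2}/2$. Their $\chi^2$ divergence is thus at most $1/(2k)$, so their $k$-fold products are at total variation distance at most $1/2$. If the $\theta_j$ are drawn independently from either prior, the target has standard deviation $O(k^{-1/2})$. Le Cam's two-point inequality gives $R_k\ge e_k/8-Ck^{-1/2}$. Together with $R_k\ge ck^{-1/2}$, this proves the lemma. ∎

*Proof of Theorem 3.* **Part (a).** An RF with finite variances gives $e_k=O(k^{-1/2})$. Conversely, if $e_k=O(k^{-1/2})$, then near-minimizers are bounded in $L^2(P_0)$, and a weak limit is unbiased on $K$. By uniqueness of Laplace transforms, the limits for nested intervals $K$ agree $\beta$-almost everywhere. They define the required RF.

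For the rest of the proof write $G=VL$ and $A(z)=\int\varphi(x)e^{zx}\beta(dx)$. The bias of $\varphi$ is $(A-G)/L$.

**Lower bounds.** Choose $\varphi$ attaining the infimum $e_k$ within a factor of two. By the Cauchy–Schwarz inequality,

$$|A(z)|^2\le C\|\varphi\|^2L(2\Re z-b)\qquad(b\in K). \tag{7}$$

So $\Phi=LA-LL''+L'^2$ is holomorphic on $\Omega$. It satisfies $|\Phi|\le Ce_k$ on $K$, and on $K+2\pi i\mathbb Z$ in the lattice case. At any $z_0\in Z$, its value is $L'(z_0)^2\ne0$, whatever $\varphi$ is.

For (b), take a strip $\Omega'\supset K$ of finite width whose closure lies in $\Omega$, and let $\omega'$ be the corresponding harmonic measure. On $\Omega'$ we have $|\Phi|\le C(1+\|\varphi\|)\le C\sqrt k\,e_k$. The two-constants theorem gives

$$|L'(z_0)|^2\le Ce_k\,k^{(1-\omega'(z_0))/2}.$$

Let $\Omega'$ increase to $\Omega$, and then vary $z_0$. This gives the lower bound. If $Z$ is empty, Lemma 2 gives it directly.

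For (c), $L$ is entire of order at most $\rho$. Put $r=(\log k)^{1/(\rho+\varepsilon)}$. By (7), $|\Phi|\le e_kk^{1/2+o(1)}$ on the ellipse $\{\Gamma\le\log r\}$. The harmonic measure of $K$ in this ellipse is $1-\Gamma/\log r$. Hence

$$\log(1/e_k)\le C+\big(\tfrac12+o(1)\big)\Gamma_*\frac{\log k}{\log r}.$$

Letting $\varepsilon\to0$ gives the lower bound.

**Upper bound in (b).** The limits of $-x^{-1}\log f(x)$ are the finite endpoints of $\Theta$. For small $\eta>0$, obtain $\Omega_\eta\subset\mathcal T$ by moving each finite edge of $\Omega$ outward by $\eta$. Let $\omega_\eta$ be the corresponding harmonic measure, and set $\omega=0$ outside $\Omega$. The gambler's ruin estimate for the real part of Brownian motion gives $0\le\omega_\eta-\omega\le C\eta$.

Use the coordinate $\zeta=z$ in the continuous case and $\zeta=e^z$ in the lattice case. Let $D$ be the image of $\Omega_\eta$. If the support is $\{0,1,2,\dots\}$, add the point $\zeta=0$, where $G$ is holomorphic because $\beta(\{0\})>0$.

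The function $u=1-\omega_\eta$ is continuous and subharmonic on $D$, and it vanishes on $K$. Fix $0<\varepsilon<s<1-\omega_*$. For small $\eta$, the compact set $\{u\le s\}$ contains no pole of $G$. Choose $\chi\in C_c^\infty(D)$ that equals one near this set and whose support avoids the poles. Put $m=1$ in the lattice case. In the continuous case put $m(z)=e^z(\theta_++1-z)^{-2}$.

Hörmander (1990, Theorem 4.4.2) states that, for a subharmonic weight $U$ on a plane domain, the equation $\bar\partial v=h$ has a solution with

$$\int|v|^2e^{-U}(1+|\zeta|^2)^{-2}\le\int|h|^2e^{-U}.$$

Apply this with $U=u\log k$ and $h=(G/m)\bar\partial\chi$. The right side is at most $Ck^{-s}$. The function $A=\chi G-mv$ is holomorphic on $D$, and $v$ is holomorphic on $\{u<\varepsilon\}$. The mean value inequality and the bound $|m|\le C(1+|\zeta|^2)^{-1}$ give

$$\sup_K|A-G|\le Ck^{-(s-\varepsilon)/2},\qquad\int_D|A|^2\le Ck^{1-s}.$$

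By the mean value inequality again, the second bound controls the $L^2$ norms of $A$ on the vertical lines in the closure of $\Omega_{\eta/2}$, over one period in the lattice case. So $A(z)=\int a(x)e^{zx}d\lambda$ for a function $a$ with

$$\int|a|^2e^{(b_\pm+\theta_\pm\pm\eta)x}d\lambda\le Ck^{1-s}\qquad\text{for each finite }\theta_\pm.$$

Suppose that $S=[0,\infty)$. In the lattice case $A$ is a power series in $\zeta$, so $a$ is supported in $S$. In the continuous case the same $L^2$ bounds hold for $e^{-z}A$, so $a$ is supported in $[1,\infty)$ by the Paley–Wiener theorem.

Set $\varphi=\Re a/f$, with $\varphi=0$ at a possible atom in the continuous case. The assumptions on $f$ give $\|\varphi\|^2\le Ck^{1-s}$. Therefore $e_k\le Ck^{-(s-\varepsilon)/2}$. Let $\varepsilon\to0$ and $s\to1-\omega_*$.

**Upper bound in (c).** Fix a small $\varepsilon>0$ and let $n$ be large. Put $\ell=n^{1-1/\rho-\varepsilon}$ if $\rho>1$, and let $\ell$ be a small constant if $\rho=1$. After a reflection if necessary, the interior of $S$ contains $I=[x_1,x_1+\ell]$ for a fixed $x_1$, and $1/f\le e^{o(n)}$ on $I$.

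Let $h$ be the density of $x_1$ plus a sum of $n+1$ independent uniform variables on $[0,\ell/(n+1)]$. It is supported in $I$, and

$$|h^{(j)}|\le(2(n+1)/\ell)^{j+1}\qquad(0\le j\le n).$$

On any fixed compact set, its Laplace transform $B$ has no zero for large $n$, and $\log|B|=O(\ell)=o(n)$.

The function $G/B$ is therefore holomorphic and bounded by $e^{o(n)}$ on the ellipse $\{\Gamma\le\Gamma_*-\varepsilon\}$. Truncating its Chebyshev series gives a real polynomial $p$ of degree at most $n$ with

$$\sup_K|pB-G|\le e^{-n(\Gamma_*-\varepsilon)+o(n)}.$$

Since $|p|\le e^{o(n)}$ on $K$, the coefficients of $p$ are at most $e^{O(n)}$. Put $\varphi=(p(-d/dx)h)/f$. Then $A=pB$ and

$$\|\varphi\|\le e^{O(n)}(n/\ell)^n\le n^{(1/\rho+2\varepsilon)n}.$$

Take

$$n=\Big\lfloor\frac{\log k}{(2/\rho+6\varepsilon)\log\log k}\Big\rfloor.$$

Then $k^{-1/2}\|\varphi\|\le k^{-c}$, so $\log(1/e_k)\ge(\Gamma_*-\varepsilon-o(1))\,n$. Letting $\varepsilon\to0$ completes the proof. ∎

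## References

Berger, D. (2019). On quasi-infinitely divisible distributions with a point mass. *Math. Nachr.* 292, 1674–1684.

Bhagwat, P. and É. Marchand (2025). Unbiased estimation in one-parameter exponential families for the inverse of the natural parameter with extensions. arXiv:2507.15077.

Chen, X. (2015). Natural exponential families: resolution of a conjecture and existence of reduction functions. arXiv:1510.03966.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17, 34–43.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland.

Kaniuth, E. (2009). *A Course in Commutative Banach Algebras*. Springer.

Lindner, A., L. Pan and K. Sato (2018). On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.* 370, 8483–8520.

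Patil, G. P. (1963). Minimum variance unbiased estimation and certain problems of additive number theory. *Ann. Math. Statist.* 34, 1050–1056.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Singer, J. (1938). A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.* 43, 377–385.

Tate, R. F. (1959). Unbiased estimation: functions of location and scale parameters. *Ann. Math. Statist.* 30, 341–366.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function* (2nd ed.). Oxford University Press.

Washio, Y., H. Morimoto and N. Ikeda (1956). Unbiased estimation based on sufficient statistics. *Bull. Math. Statist.* 6, 69–94.
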